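\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}{Example}

\renewcommand{\L}{\mathbf{L}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}

\title{Quadratic Brunovsky forms of single-input systems\\ from one scalar equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that a linearly controllable quadratic control system with a single input has exactly one Brunovsky form of each type, and that the quadratic transformation leading to it is unique, once the bilinear part of the feedback is fixed. There are two types in continuous time, where the system is assumed to have no term in the square of the input, and one type in discrete time. These results are known, and we prove them in the formulation of Jin. Our proof replaces the equivalence problem by one identity between quadratic forms. A comparison of leading monomials in this identity yields existence, uniqueness and an algorithm together, and treats both continuous types at once. In discrete time the solution is read off directly.
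\end{abstract}

\section{Introduction}

A controllable linear system with one input is, up to linear coordinates and feedback, a chain of integrators or a chain of delays \cite{Br}. This is its Brunovsky form. A nonlinear system whose linear part is such a chain reads, in continuous time,
\begin{equation}\label{con}
\dot\xi_i=\xi_{i+1}+f_i(\xi,\mu)+O(\xi,\mu)^3,\qquad f_i=\xi^TF_i\xi+G_i\xi\mu,
\end{equation}
and in discrete time, with the right hand side evaluated at $t$,
\begin{equation}\label{dis}
\xi_i(t+1)=\xi_{i+1}+f_i(\xi,\mu)+O(\xi,\mu)^3,\qquad f_i=\xi^TF_i\xi+G_i\xi\mu+h_i\mu^2.
\end{equation}
Here $i=1,\dots,n$, the state is $\xi\in\R^n$, and $\xi_{n+1}$ stands for the input $\mu\in\R$. The coefficients are constant, each $F_i$ is symmetric, and $G_i$ is the $i$th row of an $n\times n$ matrix $G$. We call $f=(f_1,\dots,f_n)$ the quadratic part of the system.

Kang and Krener \cite{KK} classified the systems \eqref{con} up to second order under the transformations
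\begin{equation}\label{tran}
\xi_i=x_i+p_i(x)+O(x)^3\quad(i=1,\dots,n),\qquad
\mu=\nu-q(x)-rx\nu+O(x,\nu)^3,
\end{equation}
where $p_i=x^TP_ix$ and $q=x^TQx$ are quadratic forms and $r$ is a row vector. They reduced the quadratic part either to squares of states (type I) or to bilinear terms (type II). Jin \cite{Jin} showed constructively that, for a prescribed $r$, each of these forms and the corresponding $p_i$ and $q$ exist and are unique. He also obtained a bilinear form for \eqref{dis}, with $r=0$.

Normal forms of every degree were found by Kang \cite{Kang} and by Tall and Respondek \cite{TR}. Discrete systems were treated by Barbot, Monaco and Normand-Cyrot \cite{BMN}, Krener and Li \cite{KL}, and Hamzi and Tall \cite{HT}. Hamzi, Lamb and Lewis \cite{HLL} select a different normal form by an inner product, and Borisevich \cite{Bo} has recently recomputed the dimension of the space of obstructions. As we recall them, the standard proofs have two parts. Existence comes from a rank computation, or from moving monomials from one equation to the next, as in the ``pull up'' and ``push down'' steps of Krener, Kang and Chang \cite{KKC}. Uniqueness comes from a family of invariants, defined in continuous time by Lie brackets, which must be shown to be invariant and then evaluated on the normal form. Jin needs no invariants, but he analyzes the entries of a family of operators on matrices and inverts one of them.

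In this paper, we prove Jin's results (Theorems \ref{thm:con} and \ref{thm:dis}) with none of these tools. We regard the input and its derivatives, or its future values, as further variables $x_{n+1},x_{n+2},\dots$. If $\L$ denotes differentiation, or the time shift, then passing from $f$ to $\bar f$ amounts to the single equation
\[
\sum_{i=1}^n\L^{n-i}(f_i-\bar f_i)=\L^np_1+q+rx\nu .
\]
When $\bar f$ is in Brunovsky form, the unknown coefficients in this equation multiply quadratic forms with different leading monomials, so the equation is triangular.

The ingredients are familiar. Adjoining derivatives of the input is the prolongation used in the theory of flat systems \cite{FLMR}, and division by leading monomials is standard algebra. Expressing $p_2,\dots,p_n$ through $p_1$ is usual in feedback linearization and is done in \cite[\S3.2]{Jin}. There, however, the operator is truncated to the state variables. It is then nilpotent, and the terms containing the input form a second system of constraints. Our simplification comes from not truncating: the operator raises the highest index of every nonzero form by exactly one, and this makes those constraints follow from the one equation.

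Section 2 recalls the linear reduction. Sections 3 and 4 treat continuous and discrete systems, Section 5 gives the algorithms with examples, and Section 6 concludes.

\section{Review: the Brunovsky form of the linear part}

Suppose that the linear part of a system is $A\xi+b\mu$, where $b,Ab,\dots,A^{n-1}b$ are independent. Let $d$ be the row vector with $dA^kb=0$ for $0\le k<n-1$ and $dA^{n-1}b=1$. The matrix $(dA^{i-1}A^{j-1}b)_{i,j}$ has ones on its antidiagonal and zeros above it, so the functions $dA^{i-1}\xi$ ($i=1,\dots,n$) are coordinates. In these coordinates, with the input $\mu+dA^n\xi$, the linear part is a chain. The substitution creates no term in the square of the input. Thus the linear parts in \eqref{con} and \eqref{dis} assume nothing beyond linear controllability.

\section{Continuous quadratic Brunovsky forms}

Put $x_{n+1}=\nu$, and let $x_{n+2},x_{n+3},\dots$ be new indeterminates. The vector $x$ still means $(x_1,\dots,x_n)^T$. Let $\Q_m$ be the space of real quadratic forms in $x_1,\dots,x_m$, and let $\Q=\bigcup_m\Q_m$. We order the monomials $x_jx_k$ ($j\le k$) first by $k$ and then by $j$. The \emph{leading monomial} of a nonzero form is the largest one occurring in it.

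\subsection{Quadratically equivalent systems}

\begin{definition}
The linear operator $\L:\Q\to\Q$ is $\L=\sum_{k\ge1}x_{k+1}\,\partial/\partial x_k$. That is,
\[
\L(x_jx_k)=x_{j+1}x_k+x_jx_{k+1}.
\]
\end{definition}

\noindent\textbf{Properties of $\L$.}
\begin{enumerate}
\item If $w$ has leading monomial $x_jx_k$ ($j\le k$), then $\L w$ has leading monomial $x_jx_{k+1}$. Indeed, $\L w\equiv x_{k+1}\,\partial w/\partial x_k$ modulo $\Q_k$, and the last variable in $\partial w/\partial x_k$ is $x_j$.
\item In particular, $\L w\in\Q_{n+1}$ implies $w\in\Q_n$.
\end{enumerate}

Set $p_{n+1}=-q-rx\nu$, so that \eqref{tran} reads $\xi_i=x_i+p_i+O(x,\nu)^3$ for $i=1,\dots,n+1$. The transformation keeps the linear part, so $\dot x_k=x_{k+1}+O(x,\nu)^2$ for $k\le n$. Substitution in \eqref{con} therefore gives
\[
\dot x_i+\L p_i=x_{i+1}+p_{i+1}+f_i(x,\nu)+O(x,\nu)^3.
\]
Hence the new system has quadratic part $\bar f$ if and only if
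\begin{equation}\label{hom}
p_{i+1}=\L p_i-f_i+\bar f_i,\qquad i=1,\dots,n.
\end{equation}

\subsection{A necessary and sufficient condition for equivalence}

To a quadratic part $f$ we attach the single form
\[
\Phi(f)=\L^{n-1}f_1+\L^{n-2}f_2+\dots+f_n .
\]

\begin{lemma}\label{lem}
Let $f_i,\bar f_i\in\Q_{n+1}$, let $p_1,q\in\Q_n$, and let $r$ be given. There exist $p_2,\dots,p_n\in\Q_n$ satisfying \eqref{hom} if and only if
\begin{equation}\label{one}
\Phi(f)-rx\nu=\L^np_1+\Phi(\bar f)+q,
\end{equation}
and they are then unique.
\end{lemma}

\begin{proof}
The first $n-1$ equations in \eqref{hom} determine $p_2,\dots,p_n$ as elements of $\Q$. With these values, the last equation becomes $-q-rx\nu=\L^np_1-\Phi(f)+\Phi(\bar f)$, which is \eqref{one}. It remains to see that $p_2,\dots,p_n$ lie in $\Q_n$ when all $n$ equations hold. If $p_{i+1}\in\Q_{n+1}$, then $\L p_i=p_{i+1}+f_i-\bar f_i\in\Q_{n+1}$, and so $p_i\in\Q_n$ by Property 2. Since $p_{n+1}\in\Q_{n+1}$, this applies to $i=n,n-1,\dots,2$ in turn.
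\end{proof}

\subsection{The Brunovsky forms and the transformations}

\begin{theorem}\label{thm:con}
Fix a system \eqref{con}, a row vector $r$, and one of the two types
\[
\text{\rm I:}\quad \bar f_i=\sum_{j=i+1}^n\bar f_{ij}\,x_j^2,
\qquad\qquad
\text{\rm II:}\quad \bar f_i=\sum_{j=n+2-i}^n\bar G_{ij}\,x_j\nu
\qquad(i=1,\dots,n).
\]
There is exactly one choice of $p_1,\dots,p_n,q\in\Q_n$ for which \eqref{tran} produces a quadratic part $\bar f$ of that type. In particular, $\bar f$ is unique.\footnote{The type II sum in \cite[\S3.3]{Jin} is printed with lower limit $n-(i+1)$. The derivation there, and the count of $n(n-1)/2$ terms, give the limit used here.}
\end{theorem}

\begin{proof}
By Lemma \ref{lem}, we must show that \eqref{one} has exactly one solution $(p_1,\bar f,q)$. Let
\[
V=\Q_n+\operatorname{span}\{\L^l(x_j\nu):\ 0\le l<n,\ 1\le j\le n\},
\]
so that $\dim V/\Q_n\le n^2$. The space $W=\Q_n+\operatorname{span}\{x_1\nu,\dots,x_n\nu\}$ contains $f_i$, $\bar f_i$, $rx\nu$ and $\L\Q_n$. If $l<n$ and $\L^l\Q_n\subset V$, then $\L^{l+1}\Q_n\subset\L^lW\subset V$. By induction from $l=0$, every term of \eqref{one} lies in $V$.

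In \eqref{one}, each unknown coefficient of $p_1$ or $\bar f$ multiplies a form whose leading monomial is given by Property 1:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l|l}
\text{unknown}&\text{form}&\text{leading monomial}&\text{range}\\\hline
\text{coefficient of $x_jx_k$ in $p_1$}&\L^n(x_jx_k)&x_jx_{n+k}&1\le j\le k\le n\\
\bar f_{ij}\ \text{(type I)}&\L^{n-i}(x_j^2)&x_jx_{n+k},\ \ k=j-i&1\le k<j\le n\\
\bar G_{ij}\ \text{(type II)}&\L^{n-i}(x_j\nu)&x_jx_{n+k},\ \ k=n+1-i&1\le k<j\le n
\end{array}
\]
For either type, each of the $n^2$ monomials $x_jx_{n+k}$ ($1\le j,k\le n$) occurs exactly once, and all of them exceed the monomials of $\Q_n$. The $n^2$ forms are therefore independent modulo $\Q_n$, and so they are a basis of $V/\Q_n$. Hence exactly one pair $(p_1,\bar f)$ satisfies \eqref{one} modulo $\Q_n$, and $q$ is the remainder.
\end{proof}

\subsection{Discussion}\label{disc}

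The proof is complete. The accompanying statements in \cite{Jin} follow from the same equation.

\medskip\noindent\textbf{Dependence on $r$.}
Leibniz's rule gives $x_j\nu\equiv\frac12\L^{n+1-j}(x_j^2)$ modulo $\Q_n$ for $1\le j\le n$. So, in \eqref{one}, the term $r_1x_1\nu$ is absorbed by $p_1$ and $q$. For $j\ge2$, the term $r_jx_j\nu$ lowers $\bar f_{j-1,j}$ by $r_j/2$ in type I and lowers $\bar G_{nj}$ by $r_j$ in type II. No other coefficient of $\bar f$ changes. Thus the forms of Theorem \ref{thm:con} are not unique for $n\ge2$ if $r$ is free, and setting $r=0$ makes them unique. One may instead use $r_2,\dots,r_n$ to cancel these $n-1$ coefficients. This leaves a unique form of each type, with at most $(n-1)(n-2)/2$ terms, under all the transformations \eqref{tran}, which is the setting of \cite{KK}.

\medskip\noindent\textbf{Both types have the same $p_1$.}
Call $|k-j|$ the gap of $x_jx_k$. The operator $\L$ increases gaps by at most one, and in both types the gaps in $\bar f_i$ are less than $i$. So all gaps in $\Phi(\bar f)+q$ are less than $n$. But for $p\ne0$ the leading monomial of $\L^np$ has gap at least $n$. Subtracting the equations \eqref{one} for the two types, with the same $f$ and $r$, shows that their forms $p_1$ agree.

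\medskip\noindent\textbf{The number of terms is minimal.}
Each type allows $n(n-1)/2$ terms, and for fixed $r$ no shorter list of terms serves all systems. To see this, replace $f_n$ by $f_n-rx\nu$ and assume $r=0$. By \eqref{one}, the map $\pi$ sending $f$ to its Brunovsky form is linear, fixes Brunovsky forms, and takes the same value on equivalent systems. If a linear space $N$ of quadratic parts meets every equivalence class, then $\pi$ maps $N$ onto the space of Brunovsky forms. Hence $\dim N\ge n(n-1)/2$.

\section{Discrete quadratic Brunovsky forms}

\subsection{Quadratically equivalent systems}

\begin{definition}
For discrete systems, $\L:\Q\to\Q$ is the linear operator with
\[
\L(x_jx_k)=x_{j+1}x_{k+1},
\]
and $\Phi$ is formed with this operator.
\end{definition}

Since $x_k(t+1)=x_{k+1}+O(x,\nu)^2$ for $k\le n$, we have $p_i(x(t+1))=\L p_i+O(x,\nu)^3$. Substituting \eqref{tran} in \eqref{dis} thus gives \eqref{hom} again. Property 2 is evident for the new operator. The proof of Lemma \ref{lem} used only this property and linearity, so the lemma holds unchanged.

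\subsection{The Brunovsky form and the transformation}

\begin{theorem}\label{thm:dis}
Fix a system \eqref{dis} and a row vector $r$. There is exactly one choice of $p_1,\dots,p_n,q\in\Q_n$ for which \eqref{tran} produces a quadratic part of the form
\[
\bar f_i=\sum_{j=1}^i\bar G_{ij}\,x_j\nu\qquad(i=1,\dots,n).
\]
The number $\bar G_{ij}$ is the coefficient of $x_{n-i+j}\,x_{2n+1-i}$ in $\Phi(f)-rx\nu$.
\end{theorem}

\begin{proof}
Every monomial $x_kx_l$ ($k\le l$) on the left of \eqref{one} has $l\le2n$ and $l-k\le n$. Such monomials fall into three disjoint classes.
\begin{enumerate}
\item Those with $l\le n$ are the monomials of $\Q_n$.
\item Those with $k>n$ are the images under $\L^n$ of the monomials of $\Q_n$.
\item Those with $k\le n<l$ are the monomials $\L^{n-i}(x_j\nu)=x_{n-i+j}\,x_{2n+1-i}$ with $1\le j\le i\le n$. Each occurs once, for $i=2n+1-l$ and $j=n+1-(l-k)$.
\end{enumerate}
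So \eqref{one} holds exactly when $q$, $\L^np_1$ and $\Phi(\bar f)$ are the three corresponding parts of its left side. This determines $q$, $p_1$ and $\bar f$, and Lemma \ref{lem} finishes the proof.
\end{proof}

\noindent\textbf{Remarks.}
Let $r=0$. In terms of the original coefficients, the theorem says that
\[
\bar G_{ij}=G_{ij}+2\sum_{l=1}^{j-1}(F_{i-l})_{j-l,\;n+1-l},\qquad 1\le j\le i\le n.
\]
Equivalent systems have the same $\bar G$ by \eqref{one}, and $\bar G_{i1}=G_{i1}$. Hence the terms $\xi_1\mu$ can never be removed, and there is no discrete analogue of type I. The last argument of Section \ref{disc} applies unchanged and shows that no list of fewer than $n(n+1)/2$ terms serves all discrete systems.

\section{Algorithms and examples}

\begin{algorithm}\label{alg1}
Continuous Brunovsky form of either type.
\begin{description}
\item[Step 1.] Set $R=\Phi(f)-rx\nu$, $p_1=0$ and $\bar f=0$.
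\item[Step 2.] While $R\notin\Q_n$, take the form in the table, for the chosen type, with the same leading monomial as $R$. Subtract from $R$ the multiple of it that cancels this monomial, and assign the multiplier to the corresponding unknown.
\item[Step 3.] Set $q=R$, and obtain $p_2,\dots,p_n$ from \eqref{hom}.
\end{description}
\end{algorithm}

The form required in Step 2 exists, because $R$ stays in $V$ and the tabulated forms are a basis of $V/\Q_n$ with distinct leading monomials. Each subtraction lowers the leading monomial of $R$, so there are at most $n^2$ subtractions.

\begin{example}
Take $n=3$, $r=0$ and
\[
\dot\xi_1=\xi_2,\qquad \dot\xi_2=\xi_3+\xi_2\mu,\qquad \dot\xi_3=\mu+\xi_2\mu .
\]
Here $\nu=x_4$ and $\Phi(f)=x_2x_5+x_3x_4+x_2x_4$. Algorithm \ref{alg1} gives
\begin{align*}
\Phi(f)&=\tfrac12\L^3(x_2^2)-\L(x_3^2)+\tfrac12\L^2(x_2^2)-x_3^2&&\text{(type I)},\\
\Phi(f)&=\tfrac12\L^3(x_2^2)-2x_3\nu+x_2\nu&&\text{(type II)}.
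\end{align*}
The Brunovsky forms and the transformations, with $p=(p_1,p_2,p_3)$, are therefore
\begin{align*}
\text{I:}\quad&\bar f=(\tfrac12x_2^2,\,-x_3^2,\,0),&&p=(\tfrac12x_2^2,\ x_2x_3+\tfrac12x_2^2,\ x_2x_3),&&q=-x_3^2,\\
\text{II:}\quad&\bar f=(0,\,0,\,x_2\nu-2x_3\nu),&&p=(\tfrac12x_2^2,\ x_2x_3,\ x_3^2),&&q=0.
\end{align*}
\end{example}

\begin{algorithm}
Discrete Brunovsky form.
\begin{description}
\item[Step 1.] Expand $\Phi(f)-rx\nu$ in monomials.
\item[Step 2.] The terms in $x_1,\dots,x_n$ alone are $q$. The terms in $x_{n+1},\dots,x_{2n}$ alone, with indices lowered by $n$, are $p_1$. The mixed terms give $\bar G$ as in Theorem \ref{thm:dis}.
\item[Step 3.] Obtain $p_2,\dots,p_n$ from \eqref{hom}.
\end{description}
\end{algorithm}

\begin{example}
The discrete example of \cite[\S5]{Jin} has $n=2$, $r=0$, $f_1=x_1^2+x_2^2+\nu^2$ and $f_2=\nu^2$. Then $\Phi(f)=x_2^2+2x_3^2+x_4^2$ has no mixed term, so $\bar f=0$. We read off $q=x_2^2$ and $p_1=2x_1^2+x_2^2$, and then $p_2=\L p_1-f_1=x_2^2-x_1^2$. This agrees with the transformation found there.
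\end{example}

\section{Conclusions}

For the single-input systems \eqref{con} and \eqref{dis}, quadratic equivalence is expressed by the one identity \eqref{one}. With $r$ fixed, the existence and uniqueness of a Brunovsky form and of its quadratic transformation say that the unknowns in this identity multiply a basis. In continuous time the basis is recognized by its leading monomials, which are the same for types I and II. In discrete time it consists of monomials. We have not treated several inputs, uncontrollable linear parts, or terms of degree higher than two.

\end{document}
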